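# Best-of-Both-Worlds Guarantees of Follow-the-Perturbed-Leader for General Combinatorial Semi-Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Follow-the-Perturbed-Leader (FTPL) in combinatorial semi-bandits with $d$ base-arms and actions of size at most $m$. Best-of-Both-Worlds guarantees for FTPL are known for $m$-sets and matroids, with an additive term $O(m^3d/\Delta)$ in the stochastic regret. We obtain such a guarantee for every action set: a fixed correlated perturbation gives adversarial regret $O(m^{3/4}\sqrt{dT\log d})$ and stochastic regret $O(m^{3/2}d\log d\log T/\Delta)$. We also show that the exponent $3/4$ is best possible for FTPL with a fixed perturbation density. For matroids we remove the additive term, obtaining stochastic regret $O(\sum_i\log(mT)/\Delta_i)$ together with adversarial regret $O(\sqrt{mdT})$. On $m$-sets, the same policy is minimax optimal for every $m$.

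## 1 Introduction

In a combinatorial semi-bandit problem, a learner repeatedly picks a set of base-arms from a family $\mathcal A\subset\{0,1\}^d$. It pays the total loss of this set and sees only the losses of its members. The sets have size at most $m$, and may represent routes, matchings or slates of advertisements. The learner is judged by its regret against a fixed action over $T$ rounds.

For i.i.d. losses with minimum gap $\Delta$, the optimal regret is of order $md\log T/\Delta$ in the worst case (Kveton et al., 2015). For matroids it improves to $\sum_i\log T/\Delta_i$, where $\Delta_i$ is the gap of base-arm $i$ (Kveton et al., 2014). For adversarial losses the minimax rate is $\sqrt{mdT}$ (Audibert et al., 2014).

A policy has a Best-of-Both-Worlds (BOBW) guarantee if it attains $\log T$ and $\sqrt T$ regret in the respective settings without knowing which one it faces (Bubeck and Slivkins, 2012). Follow-the-Regularized-Leader (FTRL) has such guarantees for every action set (Zimmert et al., 2019; Ito, 2021). In each round, however, it solves a convex program over $\operatorname{conv}\mathcal A$ and decomposes the solution into actions. FTPL needs only linear optimization over $\mathcal A$. For general action sets, the best FTPL bound we know of is the adversarial bound $O(m\sqrt{dT\log(ed/m)})$ of Neu and Bartók (2016).

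BOBW guarantees for FTPL were first proved for multi-armed bandits (Honda et al., 2023; Lee et al., 2024). For $m$-sets, Zhan et al. (2025) obtained near-optimal bounds. Chen et al. (2026) proved adversarial regret $O(\sqrt{mdT})$ and stochastic regret
$$O\Big(\sum_{i}\frac{\log T}{\Delta_i}+\frac{m^3d}{\Delta}\Big).\tag{1}$$
Chen and Honda (2026) extended both bounds to matroids. This leaves open whether the matroid structure is needed, and whether the second term of (1) is needed.

**Contribution of This Paper and Closely Related Work.** We answer both questions. In the table, "minimax" means that the optimal rate for $m$-sets is attained for all $m$, including $m>d/2$.

| Action set | Policy | Adversarial | Stochastic |
|---|---|---|---|
| arbitrary | FTPL, Neu and Bartók | $m\sqrt{dT\log(ed/m)}$ | no logarithmic bound |
| arbitrary | **FTPL, this paper** | $m^{3/4}\sqrt{dT\log d}$ | $m^{3/2}d\log d\log T/\Delta$ |
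| $m$-sets | FTRL, Zimmert et al. | minimax | $\sum_i(\log T+\log^2d)/\Delta_i$ |
| $m$-sets, matroids | FTPL, Chen et al.; Chen and Honda | $\sqrt{mdT}$ | $\sum_i\log T/\Delta_i+m^3d/\Delta$ |
| matroids | **FTPL, this paper** | $\sqrt{mdT}$, minimax | $\sum_i\log(mT)/\Delta_i$ |

For arbitrary action sets our bounds exceed those of FTRL. We prove that the adversarial gap is unavoidable: on some action sets, every fixed perturbation density loses a factor $m^{1/4}$.

Cohen and Hazan (2015) analyzed Gaussian perturbations under full information and proved a lower bound of this type for log-concave perturbations. A similar fourth root appears in randomized smoothing (Duchi et al., 2012). Our lower bound allows heavy tails, correlations and dependence on $\mathcal A$.

Our perturbations also have precedents. Wei (2026) uses multivariate Student perturbations with a data-dependent covariance in linear bandits. Anisotropic Gaussian perturbations are studied in arXiv:2612.49037. Lee et al. (2025) use two-sided perturbations with a lighter left tail in multi-armed bandits. The two tails of our matroid perturbation play the roles of the two parts of the hybrid regularizer of Zimmert et al. (2019).

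## 2 Problem Setup

Let $\mathcal A\subset\{0,1\}^d$, with $\|a\|_1\le m\le d$ for all $a\in\mathcal A$. We identify actions with their supports. Base-arms that lie in all actions or in none do not affect the regret, and we assume there are no such base-arms. In the *matroid case*, $\mathcal A$ is the family of bases of a matroid of rank $m$. This includes $m$-sets.

In round $t$ the environment chooses $\ell_t\in[0,1]^d$. The learner then draws $a_t\in\mathcal A$ and observes $\ell_{t,i}$ for $i\in a_t$. The pseudo-regret against $a^*\in\mathcal A$ is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\langle\ell_t,a_t-a^*\rangle .$$

In the *adversarial setting*, $a^*$ is any fixed action, and $\ell_t$ may depend on everything that happened before round $t$.

In the *stochastic setting*, the losses are i.i.d. with mean $\mu$, and $a^*$ is the minimizer of $\langle\mu,a\rangle$, assumed unique. Put
$$\Delta=\min_{a\ne a^*}\langle\mu,a-a^*\rangle,\qquad \Delta_i=\min_{a\ni i}\langle\mu,a-a^*\rangle\quad(i\notin a^*).$$
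We also allow *corruption of level $C$*. This means that in each round an adversary replaces a fresh i.i.d. vector $\ell_t'$ by $\ell_t$, subject to $\mathbb E\sum_t\max_a|\langle\ell_t-\ell'_t,a-a^*\rangle|\le C$.

We write $\mathbb E_t$ for expectation given $\ell_t$ and the earlier rounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Follow-the-Perturbed-Leader

Let $A(x)=\arg\max_{a\in\mathcal A}\langle a,x\rangle$. FTPL draws a fresh vector $r_t$ from a distribution $\mathcal D$ on $\mathbb R^d$ and plays
$$a_t=A(r_t-\lambda_t),\qquad \lambda_t=\eta_t\hat L_t,\qquad \hat L_t=\sum_{s<t}\hat\ell_s .$$
Here $\eta_t$ is the learning rate and $\hat\ell_s$ is a loss estimate. Our distributions have densities, so ties have probability zero. The selection probabilities are $w_t=\phi(\lambda_t)$, where $\phi(\lambda)=\mathbb E A(r-\lambda)$.

**Arbitrary action sets.** Fix $H\ge\log(ed|\mathcal A|)$. The choice $H=2m\log(ed/m)$ is always valid. Let $\mathcal S$ be the law of
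$$r=\xi\,(g+3D\zeta),\qquad D=4\sqrt{mH}.$$
The variables $g,\zeta,\xi$ are independent, with $g\sim N(0,I_d)$, $\zeta$ uniform on $\{\pm e_1,\dots,\pm e_d\}$, and $\mathbb P(\xi>x)=x^{-2}$ for $x\ge1$. The spike $\zeta$ explores every base-arm. The shared multiplier $\xi$ ensures that a large spike comes with Gaussian smoothing on a proportional scale.

**Matroids.** We use i.i.d. coordinates with distribution function $F$ and density $f$. There are two choices, each with an exponent $\gamma$.

- The Fréchet law $\mathcal F_2$ has $F(x)=e^{-1/x^2}$ for $x>0$. Here $\gamma=3/2$.
- The law $\mathcal G$ has $F(x)=(1+e^{-\psi(x)})^{-4}$, where $\psi(x)=2\log x$ for $x\ge1$ and $\psi(x)=1-(2-x)^2$ for $x\le1$. Here $\gamma=1/2$.

Both can be sampled by inverting $F$ in closed form.

### 2.2 Geometric Resampling

The estimate is $\hat\ell_{t,i}=a_{t,i}\ell_{t,i}K_{t,i}$. In geometric resampling (Neu and Bartók, 2016), $K_{t,i}$ counts the fresh perturbations drawn until the leader contains $i$. This takes at most $d$ linear optimizations per round in expectation. Given the past, $\ell_t$ and $a_{t,i}=1$,
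$$K_{t,i}\ge1,\qquad \mathbb EK_{t,i}=\frac1{w_{t,i}},\qquad \operatorname{Var}K_{t,i}\le\frac{1-w_{t,i}}{w_{t,i}^2}.\tag{2}$$

Our upper bounds use only (2). On $m$-sets with i.i.d. perturbations, they therefore also hold for conditional geometric resampling (Chen et al., 2026, Section 2.3), whose expected cost is $O(md\log(ed/m))$ per round.

## 3 Regret Bounds

Theorems 1 and 2 concern the following two cases.

- **(a)** $\mathcal A$ is arbitrary, $\mathcal D=\mathcal S$, and $\eta_t=(H/\log(ed))^{1/4}/\sqrt{dt}$. We put $B=md\sqrt{H\log(ed)}$.
- **(b)** $\mathcal A$ is the family of bases of a matroid, the perturbation is $\mathcal F_2$ or $\mathcal G$, and $\eta_t=1/\sqrt t$. We put $\Lambda=\log(ed/(d-m))$.

**Theorem 1.** *In the adversarial setting, FTPL satisfies $\mathcal R(T)\lesssim\sqrt{BT}$ in case (a). In case (b) it satisfies $\mathcal R(T)\lesssim\sqrt{mdT}$, and also $\mathcal R(T)\lesssim(d-m)\Lambda^\gamma\sqrt T$ if $m>d/2$.*

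With $H=2m\log(ed/m)$, the first bound is of order
$$m^{3/4}\sqrt{dT}\,\big(\log(ed/m)\log(ed)\big)^{1/4}.$$
Since $\log(ed)\le m\log(ed/m)$, this is never of larger order than the bound of Neu and Bartók. If $|\mathcal A|$ is polynomial in $d$, taking $H=\log(ed|\mathcal A|)$ gives $O(\sqrt{mdT\log d})$. With $\mathcal G$, case (b) matches the minimax rates for $m$-sets in both regimes of $m$ (Zimmert et al., 2019, Theorem 3).

**Theorem 2.** *In the stochastic setting with corruption level $C\ge0$, FTPL satisfies $\mathcal R(T)\lesssim U+\sqrt{UC}$, where*
$$U=\frac{B\log(eT)}{\Delta}\ \text{ in case (a)},\qquad U=\sum_{i\notin a^*}\frac{\log(eT)+\log^{2\gamma}m}{\Delta_i}\ \text{ in case (b)}.$$

For the Fréchet policy of Chen et al. (2026) and Chen and Honda (2026), this replaces $m^3d/\Delta$ in (1) by $\sum_i\log^3m/\Delta_i$, with no change to the algorithm.

For $\mathcal G$, we have $U=\sum_i\log(emT)/\Delta_i$. The $m$ inside this logarithm cannot be dropped in general. Indeed, $(d-1)$-sets are at least as hard as prediction with $d$ experts, where a constant gap forces regret $\Omega(\log d)$ at $T\asymp\log d$ (Mourtada and Gaïffas, 2019).

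The next theorem shows that $\sqrt{mdT}$ is out of reach for FTPL on general action sets.

**Theorem 3.** *Let $m$ be a multiple of $8$ and let $d=2m$. There is an action set with the following property. Let $\mathcal D$ be any distribution with a density such that $\phi_i(\lambda)>0$ for all $i$ and $\lambda$. Let $c>0$, and let $\eta_t=c/\sqrt t$ or $\eta_t=c/\sqrt T$. Then, for all sufficiently large $T$, there are an adversary and an action $a^*$ for which FTPL with geometric resampling has*
$$\mathcal R(T)\gtrsim m^{5/4}\sqrt T\asymp m^{3/4}\sqrt{dT}.$$

Positivity of $\phi$ is the condition for the estimates to be unbiased. The policy of case (a) belongs to this class, so at $d=2m$ Theorems 1 and 3 agree up to a factor $(\log m)^{1/4}$.

The adversary in Theorem 3 observes $\hat L_t$. The proof also applies to exact importance weights, for which $\hat L_t$ is determined by past actions and losses. It applies as well to full information, where the adversary is oblivious.

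## 4 Regret Analysis

The $m$-set and matroid analyses cited above split the rounds according to whether the estimated gaps are large. The term $m^3d/\Delta$ pays for the rounds in which they are not. We instead bound every round in terms of the learner's own selection probabilities. The two main lemmas are proved in Section 5.

### 4.1 General Tools for Analysis

Let $h_\gamma(p)=p\log^\gamma(e^2/p)$ on $[0,1]$. For $\gamma\in\{1/2,3/2\}$ this function is increasing and concave, and $h_\gamma(p)/p$ is decreasing. Moreover $p\le h_{1/2}(p)\le h_{3/2}(p)\lesssim\sqrt p$.

For an event $E$ of probability $p$, we have $\mathbb E[X\mathbf 1_E]\le\int_0^\infty\min\{p,\mathbb P(X>y)\}\,dy$. Hence
$$\mathbb E[X\mathbf 1_E]\lesssim\begin{cases}b\sqrt p&\text{if }\mathbb P(X>y)\le b^2/y^2\text{ for all }y>0,\\ h_{1/2}(p)&\text{if }\mathbb P(X>y)\le e^{-y^2/2}\text{ for all }y>0.\end{cases}\tag{3}$$

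**Case (a).** Define
$$\pi(\lambda)=\mathbb P(A(r-\lambda)\ne a^*),\qquad N=\max_{a,b\in\mathcal A}\langle g,a-b\rangle,\qquad Z=\xi(N+3D).$$
Then $\langle r,a-b\rangle\le Z$ for all actions $a,b$. Since $\|a-b\|_2^2\le2m$, a union bound gives
$$\mathbb P(N\ge yD)\le|\mathcal A|^2e^{-4Hy^2}\le(ed)^{-2y^2}\qquad(y\ge1).\tag{4}$$
It follows that
$$\mathbb E(N+3D)^2\lesssim D^2,\qquad \mathbb P(Z\ge y)\lesssim D^2/y^2\quad(y>0).\tag{5}$$

**Case (b).** Write $\bar F=1-F$ and $\iota(p)=p-p^{5/4}$. The following facts are checked in Appendix A.

**Lemma 4.** *For $\mathcal F_2$ and $\mathcal G$, the density is continuous, and:*

1. *$\bar F(x)\asymp(x\vee1)^{-2}$ and $f(x)\lesssim(x\vee1)^{-3}$;*
2. *$f(x)\ge8\,\iota(F(x))/(x\vee1)$;*
3. *$f(x)\lesssim h_\gamma(F(x))$;*
4. *$F(1)\ge1/16$, and $F(-y)\le e^{-y^2/2}$ for $y\ge0$.*

Let $\operatorname{cl}$ denote matroid closure. The greedy algorithm selects $i$ exactly when $i$ is outside the closure of the elements examined before it. In particular, $\phi_i$ is nondecreasing in $\lambda_j$ for $j\ne i$. For fixed $\lambda$, put
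$$E_i(y)=\{j\ne i:r_j-\lambda_j>y-\lambda_i\},\qquad \tau_i=\min\{y:i\notin\operatorname{cl}E_i(y)\}.$$
The threshold $\tau_i$ is finite and independent of $r_i$. Almost surely, $i$ is selected if and only if $r_i\ge\tau_i$. Thus
$$\phi_i(\lambda+ue_i)=\mathbb E\bar F(\tau_i+u).\tag{6}$$

All bases have size $m$, so for $w=\phi(\lambda)$ we may define
$$W=\sum_{i\notin a^*}w_i=\sum_{i\in a^*}(1-w_i),\qquad \Gamma(w)=\sum_{i\notin a^*}\sqrt{w_i}+m\,h_\gamma(W/m).$$
By concavity,
$$\sum_{i\in a^*}h_\gamma(1-w_i)\le m\,h_\gamma(W/m).\tag{7}$$

### 4.2 Regret Decomposition

Let $\Phi(\lambda)=\mathbb E\max_a\langle r-\lambda,a\rangle$. Evaluating the objective for $\lambda$ at the maximizer for $\lambda+u$ gives
$$\Phi(\lambda+u)-\Phi(\lambda)\le-\langle u,\phi(\lambda+u)\rangle.\tag{8}$$
Define the stability and penalty terms by
$$S_t=\langle\hat\ell_t,w_t\rangle+\frac{\Phi(\lambda_t+\eta_t\hat\ell_t)-\Phi(\lambda_t)}{\eta_t},\qquad P(\lambda)=\mathbb E\langle r,A(r-\lambda)-a^*\rangle .$$
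The following decomposition is standard; see Zhan et al. (2025).

**Lemma 5.** *With $1/\eta_0=0$,*
$$\mathcal R(T)\le\sum_{t=1}^T\mathbb E\Big[S_t+\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)P(\lambda_t)\Big].$$

*Proof.* Let $\Psi_t(L)=\mathbb E_r\max_a\langle r/\eta_t-L,a-a^*\rangle$. Then $\Psi_t\ge0$ and $\Psi_0(0)=0$. By definition,
$$\Psi_t(\hat L_{t+1})-\Psi_t(\hat L_t)=S_t-\langle\hat\ell_t,w_t-a^*\rangle .$$
Inserting the maximizer for $\Psi_t$ into $\Psi_{t-1}$ gives
$$\Psi_t(\hat L_t)-\Psi_{t-1}(\hat L_t)\le(1/\eta_t-1/\eta_{t-1})P(\lambda_t).$$
Sum both relations over $t$ and use $\mathbb E_t\hat\ell_t=\ell_t$. ∎

### 4.3 Stability Term

The next two lemmas assign a scale $s_i$ to each base-arm. The scale controls how fast $\phi_i$ can fall, and the sum of the inverse scales is controlled by the probability of deviating from $a^*$.

**Lemma 6.** *In case (a), for every $\lambda$ there are $s_1,\dots,s_d\ge1$ such that $\sum_i1/s_i\le2d\sqrt{\pi(\lambda)}$ and, for every $u\ge0$ with at most $m$ nonzero entries,*
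$$\phi_i(\lambda)-\phi_i(\lambda+u)\lesssim\sqrt{m\log(ed)}\,\|u\|_\infty\,\frac{\phi_i(\lambda)}{s_i}.$$

**Lemma 7.** *In case (b), for every $\lambda$ there are $s_1,\dots,s_d\ge1$ such that*
$$\sum_{i\notin a^*}\frac1{s_i}\lesssim\sum_{i\notin a^*}\sqrt{\phi_i(\lambda)},\qquad \phi_i(\lambda)-\phi_i(\lambda+ue_i)\lesssim\frac{u\,\phi_i(\lambda)}{s_i}\quad(u\ge0).$$

**Lemma 8.** *In case (a), $\mathbb E_tS_t\lesssim\eta_td\sqrt{m\log(ed)\,\pi(\lambda_t)}$. In case (b), with $\epsilon_t=\exp(-t^{1/(2\gamma)})$,*
$$\mathbb E_tS_t\lesssim\eta_t\Gamma(w_t)+\min\{d-m,m\epsilon_t\}.$$

*Proof.* We drop the index $t$ where possible.

(a) Add the nonzero coordinates of $\eta\hat\ell$ to $\lambda$ one at a time, in increasing order of size. Let $u^{(i)}$ be the partial sum just after coordinate $i$ is added. It has at most $m$ nonzero entries, and $\|u^{(i)}\|_\infty=\eta\hat\ell_i$. Applying (8) to each step and then Lemma 6,
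$$S_t\le\sum_{i:\hat\ell_i>0}\hat\ell_i\big(w_i-\phi_i(\lambda+u^{(i)})\big)\lesssim\eta\sqrt{m\log(ed)}\sum_i\frac{w_i\hat\ell_i^2}{s_i}.$$
By (2), $\mathbb E_t\hat\ell_i^2\le2/w_i$. The bound on $\sum_i1/s_i$ finishes this case.

(b) Let $w'=\phi(\lambda+\eta\hat\ell)$ and $\delta_i(u)=w_i-\phi_i(\lambda+ue_i)$. By (8) and the monotonicity of $\phi_i$ in the other coordinates,
$$\mathbb E_tS_t\le\mathbb E_t\langle\hat\ell,w-w'\rangle\le\sum_iw_i\,\mathbb E[K_i\delta_i(\eta K_i)],$$
where $K_i$ has its conditional law from (2). By Lemma 7, the $i$-th summand is $\lesssim\eta/s_i$. Hence the base-arms outside $a^*$ contribute $\lesssim\eta\sum_{i\notin a^*}\sqrt{w_i}$.

Now let $i\in a^*$. By Lemma 7 and (2), the event $K_i>2$ contributes at most a constant times
$$\eta w_i^2\,\mathbb E[K_i^2;K_i>2]\le4\eta w_i^2\,\mathbb E(K_i-1)^2\le8\eta(1-w_i).$$

The event $K_i\le2$ contributes at most $2\delta_i(2\eta)$. By Lemma 4(3), $\log(F\vee\epsilon_t)$ has Lipschitz constant $\lesssim\log^\gamma(e^2/\epsilon_t)\lesssim1/\eta$. For $0\le y\le2\eta$ we therefore have $F(x+y)\lesssim F(x)\vee\epsilon_t$, and so
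$$f(x+y)\lesssim h_\gamma(F(x))+h_\gamma(\epsilon_t).$$
Since $\mathbb EF(\tau_i)=1-w_i$ and $\eta h_\gamma(\epsilon_t)\lesssim\epsilon_t$, (6) and Jensen's inequality give
$$\delta_i(2\eta)\lesssim\eta\,h_\gamma(1-w_i)+\epsilon_t .$$
Summing and using (7) yields $\mathbb E_tS_t\lesssim\eta\Gamma(w)+m\epsilon_t$.

It remains to show that $\mathbb E_tS_t\le2(d-m)$. Since $\hat\ell_i\le1+a_i(K_i-1)$,
$$\langle\hat\ell,w-w'\rangle\le\sum_i(1-w_i')+\sum_ia_i(K_i-1)w_i .$$
The first sum equals $d-m$. The second has mean $\sum_iw_i(1-w_i)\le d-m$. ∎

### 4.4 Penalty Term

**Lemma 9.** *We have $P(\lambda)\lesssim\sqrt{mH\pi(\lambda)}$ in case (a), and $P(\lambda)\lesssim\Gamma(\phi(\lambda))$ in case (b).*

*Proof.* Write $A=A(r-\lambda)$. In case (a), $P(\lambda)\le\mathbb E[Z;A\ne a^*]$, so (3) and (5) apply. In case (b),
$$P(\lambda)=\sum_{i\notin a^*}\mathbb E[r_i;A_i=1]+\sum_{i\in a^*}\mathbb E[-r_i;A_i=0].$$
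Apply (3), using Lemma 4(1) for the first sum and Lemma 4(4) for the second. Then use (7). ∎

### 4.5 Proof of Theorem 1

Lemmas 5, 8 and 9, together with $\sqrt t-\sqrt{t-1}\le1/\sqrt t$, give
$$\mathcal R(T)\lesssim\sqrt B\sum_{t\le T}\mathbb E\sqrt{\pi(\lambda_t)/t}\qquad\text{in case (a)},\tag{9}$$
$$\mathcal R(T)\lesssim\sum_{t\le T}\frac{\mathbb E\Gamma(w_t)}{\sqrt t}+R_0\qquad\text{in case (b)},\tag{10}$$
where $R_0=\sum_{t\le T}\min\{d-m,m\epsilon_t\}$. Case (a) follows from $\pi\le1$.

In case (b), we have $\sum_t\sqrt{\epsilon_t}\lesssim1$. Also $m\epsilon_t\le(d-m)\sqrt{\epsilon_t}$ for $t\ge(2\Lambda)^{2\gamma}$. Hence
$$R_0\lesssim m,\qquad R_0\lesssim(d-m)\min\{T,\Lambda^{2\gamma}\}\le(d-m)\Lambda^\gamma\sqrt T.\tag{11}$$
Let $k=\min\{m,d-m\}$. Since $W\le k$, the Cauchy–Schwarz inequality gives
$$\Gamma(w)\le\sqrt{(d-m)k}+k\log^\gamma(e^2m/k).$$
For $m\le d/2$ this is $\lesssim\sqrt{md}$. For $m>d/2$ it is $\lesssim(d-m)\Lambda^\gamma\lesssim\sqrt{md}$. Substituting into (10) completes the proof. ∎

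## 5 Analysis of the Stability Term

Throughout this section, $\lambda$ is fixed, $w=\phi(\lambda)$ and $A=A(r-\lambda)$.

### 5.1 Proof of Lemma 6

Write $h=h_{1/2}$, and define
$$\rho_i=\min_{a\ni i}\langle\lambda,a\rangle-\min_{a\not\ni i}\langle\lambda,a\rangle,\qquad s_i=1\vee\frac{|\rho_i|}{D}.$$

**Sum of the inverse scales.** Suppose that $\xi\ge s_i$, $N\le D$ and $\zeta=\pm e_i$. The spike has size $3D\xi>\xi N+|\rho_i|$. It therefore forces $A_i=1$ if $\zeta=e_i$, and $A_i=0$ if $\zeta=-e_i$.

By (4), each of these two events has probability at least $1/(4ds_i^2)$. One of them implies $A_i\ne a_i^*$, and the events for different $i$ are disjoint. Thus
$$w_i\ge\frac1{4ds_i^2},\qquad \pi(\lambda)\ge\sum_i\frac1{4ds_i^2}.\tag{12}$$
By Cauchy–Schwarz, $\sum_i1/s_i\le2d\sqrt{\pi(\lambda)}$.

**A shift inequality.** Let $E\subset\mathbb R^d$ have Gaussian measure $p$. For any vector $v$,
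$$p-\mathbb P(g-v\in E)=\mathbb E\big[1-e^{-\langle g,v\rangle-\|v\|_2^2/2};\,g\in E\big]\lesssim\|v\|_2\,h(p).$$
For $\|v\|_2\le1$ this follows from $1-e^{-x}\le x$ and (3). For $\|v\|_2>1$ it holds because the left side is at most $p$.

Fix $b\in\{0,1\}$ and put $p(x)=\mathbb P(A_i=b\mid\xi=x)$. Apply the last inequality conditionally on $(\xi,\zeta)$ with $v=u/\xi$, and then use Jensen's inequality over $\zeta$. For all $\lambda,u\in\mathbb R^d$ this gives
$$\mathbb P(A_i(r-\lambda)=b)-\mathbb P(A_i(r-\lambda-u)=b)\lesssim\|u\|_2\,\mathbb E\frac{h(p(\xi))}{\xi}.\tag{13}$$

**Decrease of $\phi_i$.** Let $u$ be as in the lemma, so that $\|u\|_2\le\sqrt m\|u\|_\infty$. By (5), there is an absolute constant $s_0\ge6$ with $\mathbb P(Z\ge Ds_0)\le1/2$. We distinguish three cases.

*Case 1: $s_i\le s_0$.* By (12), $w_i\gtrsim1/d$. With $b=1$,
$$\mathbb E[h(p(\xi))/\xi]\le h(w_i)\lesssim w_i\sqrt{\log(ed)},$$
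and (13) gives the claim.

*Case 2: $s_i>s_0$ and $\rho_i>0$.* Take $b=1$. We have $h(p)\lesssim(p+1/d)\sqrt{\log(ed)}$ for all $p$. Hence, by (12),
$$\mathbb E\Big[\frac{h(p(\xi))}\xi;\ \xi>\frac{s_i}6\Big]\lesssim\frac{\sqrt{\log(ed)}}{s_i}\Big(w_i+\frac1{ds_i^2}\Big)\lesssim\sqrt{\log(ed)}\,\frac{w_i}{s_i}.$$
Selecting $i$ requires $Z\ge\rho_i=Ds_i$. Given $\xi=x\le s_i/6$, this forces $N\ge yD$ with $y=s_i/(2x)\ge3$. By (4),
$$h(p(x))\lesssim\sqrt{p(x)}\le(ed)^{-y^2}\lesssim\frac{x^4}{ds_i^4}.$$
The density of $\xi$ is $2x^{-3}$, so the range $\xi\le s_i/6$ contributes $\lesssim1/(ds_i^3)\lesssim w_i/s_i$. Again (13) gives the claim.

*Case 3: $s_i>s_0$ and $\rho_i<0$.* Omitting $i$ requires $Z\ge Ds_i$, so $w_i\ge1/2$. If $m\|u\|_\infty>Ds_i/2$, then $\sqrt m\|u\|_\infty/s_i\ge1$ and the claim is trivial.

Otherwise $\|u\|_1\le Ds_i/2$, and omitting $i$ at $\lambda+u$ requires $Z\ge Ds_i/2$. Apply (13) at the point $\lambda+u$, with shift $-u$ and $b=0$. Its left side equals $w_i-\phi_i(\lambda+u)$. By (5) and Markov's inequality, the corresponding function $p$ satisfies $p(x)\lesssim x^2/s_i^2$. Thus $h(p(x))/x\lesssim1/s_i$, and
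$$w_i-\phi_i(\lambda+u)\lesssim\|u\|_2/s_i\le2\|u\|_2\,w_i/s_i.\qquad∎$$

### 5.2 Proof of Lemma 7

Relabel the base-arms so that $\lambda_1\le\dots\le\lambda_d$. As in Honda et al. (2023) and Chen and Honda (2026), we compare $i$ with the base-arms ahead of it. Define
$$G_i(y)=\mathbb P(i\notin\operatorname{cl}E_i(y))=\mathbb P(\tau_i\le y),\qquad Q_i(y)=\mathbb P\big(i\notin\operatorname{cl}(E_i(y)\cap[i-1])\big).$$
Both functions are continuously differentiable, nondecreasing and tend to $1$. Also $G_i\le Q_i$. Set
$$s_i=\min\{s\ge1:Q_i(s)\ge1/16\}.$$

**Decrease of $\phi_i$.** By (6) and Lemma 4(1), it suffices to prove
$$\mathbb E(\tau_i\vee1)^{-3}\le\frac4{s_i}\,\mathbb E(\tau_i\vee1)^{-2}.\tag{14}$$
This is clear if $s_i=1$. Suppose that $s_i>1$, and let $y\in[1,s_i]$.

The set $E_i(y)$ omits each $j\neq i$ independently, with probability $q_j=F(y-\lambda_i+\lambda_j)$. Hence $G_i(y)$ is a multilinear function of the $q_j$, nondecreasing in each. Conditioning on the part of $E_i(y)$ above $i$, write
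$$G_i(y)=\sum_{I\subset\{i+1,\dots,d\}}p_Ig_I .$$
Here $p_I$ is the probability that this part equals $I$, and
$$g_I=\mathbb P\big(i\notin\operatorname{cl}(I\cup(E_i(y)\cap[i-1]))\big)\le Q_i(y)\le1/16.$$
In particular, $\iota(g_I)\ge g_I/2$.

For $j<i$, the argument of $F$ in $q_j$ is at most $y$. Lemma 4(2) thus gives $dq_j/dy\ge8\iota(q_j)/y$. We apply the chain rule, drop the nonnegative terms with $j>i$, and use Lemma 11 of Appendix A:
$$G_i'(y)\ge\frac8y\sum_Ip_I\sum_{j<i}\iota(q_j)\frac{\partial g_I}{\partial q_j}\ge\frac8y\sum_Ip_I\,\iota(g_I)\ge\frac4yG_i(y).$$
Therefore $G_i(y)\le(y/s_i)^4G_i(s_i)$ on $[1,s_i]$. Integration by parts gives
$$\mathbb E[(\tau_i\vee1)^{-3};\tau_i\le s_i]=\frac{G_i(s_i)}{s_i^3}+3\int_1^{s_i}\frac{G_i(y)}{y^4}dy\le\frac{4G_i(s_i)}{s_i^3}\le\frac4{s_i}\mathbb E[(\tau_i\vee1)^{-2};\tau_i\le s_i].$$
On $\{\tau_i>s_i\}$ the corresponding inequality holds pointwise. This proves (14).

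**Sum of the inverse scales.** Fix $s\ge1$ and let $\mathcal H=\{j:r_j>s\}$. Let $\tilde A$ be the greedy basis for the truncated weights $\min\{r_j,s\}-\lambda_j$, with ties resolved in favor of smaller indices.

For $i\in\mathcal H$, the elements examined before $i$ in this run are almost surely those of $E_i(s)\cap[i-1]$. Hence
$$\mathbb E|\tilde A\cap\mathcal H|=\bar F(s)\sum_iQ_i(s).$$
For $i\notin\mathcal H$, truncation leaves the weight of $i$ unchanged and can only shrink the set examined before it. Thus $A\setminus\mathcal H\subset\tilde A\setminus\mathcal H$. Both bases have size $m$, so $|\tilde A\cap\mathcal H|\le|A\cap\mathcal H|$. Taking expectations,
$$\bar F(s)\sum_iQ_i(s)\le m\bar F(s)+\sum_{i\notin a^*}\min\{w_i,\bar F(s)\}.$$

Next, $1-w_i\ge\mathbb P(r_i\le s<\tau_i)\ge(1-Q_i(s))/16$. Hence $\sum_{i\in a^*}(1-Q_i(s))\le16W$, and
$$\bar F(s)\sum_{i\notin a^*}Q_i(s)\le16W\bar F(s)+\sum_{i\notin a^*}\min\{w_i,\bar F(s)\}.$$
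Integrate over $s\in[1,\infty)$, using $\bar F(s)\asymp s^{-2}$. Since $Q_i\ge1/16$ on $[s_i,\infty)$, the left side gives $\gtrsim\sum_{i\notin a^*}1/s_i$. The right side gives
$$\lesssim W+\sum_{i\notin a^*}\sqrt{w_i}\le2\sum_{i\notin a^*}\sqrt{w_i}.\qquad∎$$

## 6 Regret Bound for Stochastic Bandits

We prove Theorem 2 by the self-bounding technique (Zimmert and Seldin, 2021). The definition of $C$ gives
$$\mathbb E\sum_t\langle\mu,a_t-a^*\rangle\le\mathcal R(T)+C.\tag{15}$$

**Case (a).** The left side of (15) is at least $\Delta\sum_t\mathbb E\pi(\lambda_t)$. By (9) and Cauchy–Schwarz,
$$\mathcal R(T)\lesssim\Big(B\log(eT)\sum_t\mathbb E\pi(\lambda_t)\Big)^{1/2}\le\sqrt{U(\mathcal R(T)+C)}.$$

**Case (b).** For every basis $a$, there is a bijection $\sigma:a\setminus a^*\to a^*\setminus a$ such that each $a^*+e_i-e_{\sigma(i)}$ is a basis (Brualdi, 1969). It follows that $\Delta_i\le1$ and $\langle\mu,a-a^*\rangle\ge\sum_{i\in a\setminus a^*}\Delta_i$.

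Put $x_{t,i}=\mathbb Ew_{t,i}$ and $n_i=\sum_{t\le T}x_{t,i}$. Then (15) gives $\sum_{i\notin a^*}\Delta_in_i\le\mathcal R(T)+C$. Since $W\ge w_i$ for $i\notin a^*$,
$$m\,h_\gamma(W/m)\le\sum_{i\notin a^*}w_i\log^\gamma\frac{e^2m}{w_i}\lesssim\sum_{i\notin a^*}\big(\sqrt{w_i}+w_i\log^\gamma m\big).$$
By Cauchy–Schwarz, $\sum_t\sqrt{x_{t,i}/t}\le\sqrt{n_i\log(eT)}$. Also $\sum_tx_{t,i}/\sqrt t\le2\sqrt{n_i}$, because $t\ge\sum_{s\le t}x_{s,i}$. Finally, $\Lambda\le\log(e(m+1))$, so (11) gives $R_0\lesssim U$. Substituting into (10),
$$\mathcal R(T)\lesssim\sum_{i\notin a^*}\sqrt{n_i\big(\log(eT)+\log^{2\gamma}m\big)}+U\le\sqrt{U(\mathcal R(T)+C)}+U.$$

In both cases, solving for $\mathcal R(T)$ yields $\mathcal R(T)\lesssim U+\sqrt{UC}$. ∎

## 7 Regret Lower Bound for FTPL

Let $n=m/2$, which is a multiple of $4$. The actions are the sign vectors
$$x=(\omega,y)\in\{\pm1\}^n\times\{\pm1\}^n\quad\text{with}\quad|\langle\omega,y\rangle|\ge n/2 .$$
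Each sign is encoded by choosing one base-arm from a pair. There are thus $d=4n$ base-arms, and every action has size $m$.

We identify $v\in\mathbb R^{2n}$ with the vector having entries $(v_j,-v_j)$ on pair $j$. Its inner product with the action $x$ is then $\langle v,x\rangle$. Let $(z',z)\in\mathbb R^n\times\mathbb R^n$ be the half-differences of $r$ within the pairs. Up to a common constant, the perturbation of $x$ is $\langle z',\omega\rangle+\langle z,y\rangle$.

By rescaling $\mathcal D$, we may take $c=1$. We only use that $1/2\le\eta_t\sqrt T\le2$ for $T/2<t\le T$. We may therefore assume that $4$ divides $T$, by setting up to three final losses to zero. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $m$ and $\mathcal D$ fixed.

### 7.1 Reduction to Full Information

Let $v_t\in[-1/4,1/4]^d$, for $T/2<t\le T$, be a random sequence independent of the learner's randomness. Put
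$$V_t=\sum_{T/2<s<t}v_s,\qquad \bar v_t=\mathbb E[v_t\mid v_s,\ s<t].$$
Call the sequence *admissible* if $\max_t\|V_t\|_\infty=O(\sqrt T)$ surely and $\sum_t\mathbb E\|\bar v_t\|_\infty=O(\sqrt T)$.

**Lemma 10.** *For every admissible sequence there is an adversary such that, for all $b\in\operatorname{conv}\mathcal A$,*
$$\max_{a^*}\mathcal R(T)\ge\sum_{t>T/2}\mathbb E\langle\bar v_t,\phi(\eta_tV_t)-b\rangle-o(\sqrt T).$$

*Proof.* The adversary uses zero losses up to round $T/2$. Afterwards it steers $\hat L_t$ toward $V_t$, up to a multiple of $\mathbf 1$. Let
$$X_t=\hat L_t-V_t-\tfrac12(t-1-T/2)\mathbf 1,\qquad\kappa=T^{-1/2},$$
and let $\nu$ be the first round with $\|X_t\|_\infty>T^{3/8}$. The adversary plays $\ell_t=\frac12\mathbf 1+v_t-\kappa X_t$ for $t<\nu$, and zero from round $\nu$ on. For large $T$ these losses lie in $[0,1]^d$.

For $t<\nu$ we have $w_t=\phi(\eta_t(V_t+X_t))$, and the argument lies in a compact set independent of $T$. Since $\mathcal D$ has a density, $\phi$ is continuous. Hence $w_{t,i}$ is bounded away from zero, and $\|w_t-\phi(\eta_tV_t)\|_1=o(1)$ uniformly.

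The variables $\chi_t=(\hat\ell_t-\ell_t)\mathbf 1\{t<\nu\}$ are martingale differences, even conditionally on the whole sequence $v$. Their sixteenth moments are $O(1)$, because each $K_{t,i}$ is geometric. Put
$$\tilde X_t=\sum_{T/2<s<t}(1-\kappa)^{t-1-s}\chi_s .$$
Then $\tilde X_t=X_t$ for $t\le\nu$, and $\mathbb E[\tilde X_t\mid v]=0$. Burkholder's inequality gives $\|\tilde X_t\|_{L^{16}}=O(\kappa^{-1/2})=O(T^{1/4})$. By Markov's inequality and a union bound, $\mathbb P(\nu\le T)=O(1/T)$.

The expected regret against $b$ in round $t$ is $\mathbb E[\langle\bar v_t-\kappa X_t,w_t-b\rangle;\,t<\nu]$. By admissibility and the preceding estimates, the terms with $\bar v_t$ add up to the sum in the lemma, with error $o(\sqrt T)$.

For the other terms, comparing the two leaders under the same perturbation gives $\langle X_t,w_t-\phi(\eta_tV_t)\rangle\le0$. The term of round $t$ is therefore at least
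$$-\kappa\,\mathbb E[\langle\tilde X_t,\phi(\eta_tV_t)-b\rangle;\,t<\nu]=\kappa\,\mathbb E[\langle\tilde X_t,\phi(\eta_tV_t)-b\rangle;\,t\ge\nu].$$
By Cauchy–Schwarz this is $O(T^{-3/4})$ in absolute value, so its sum over $t$ is $o(\sqrt T)$. ∎

### 7.2 Proof of Theorem 3

Let $q$ be the $(n/4)$-th largest of $|z_1|,\dots,|z_n|$. Choose $\beta>0$ with $\mathbb P(q>\beta)=1/16$. We give one adversary that is effective for large $\beta$, and one for small $\beta$. Below, $\operatorname{dist}$ is Hamming distance.

**First adversary.** Let $b=\pm(\mathbf 1,\mathbf 1)$ and $v_t=-\beta b/\sqrt T$. This sequence is admissible, and $\|\eta_tV_t\|_\infty\le\beta$. The leader $x=(\omega,y)$ at $\eta_tV_t$ satisfies
$$\langle v_t,x-b\rangle=2\beta\operatorname{dist}(x,b)/\sqrt T.$$

If $\operatorname{dist}(x,b)<n/8$, then flipping any one $y_j$ preserves feasibility. Optimality then forces $y_j=\operatorname{sign}z_j$ whenever $|z_j|>\beta$. On $\{q>\beta\}$ there are at least $n/4$ such indices. At least $n/8$ of these signs disagree with one of the two choices of $b$, and for that choice $\operatorname{dist}(x,b)\ge n/8$.

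Averaging over the two choices and applying Lemma 10, we obtain for large $T$ an adversary with
$$\max_{a^*}\mathcal R(T)\gtrsim n\beta\sqrt T.\tag{16}$$
This proves the theorem if $\beta\ge\sqrt n/200$. From now on, assume $\beta<\sqrt n/200$.

**Two distant clusters of nearly equal value.** Define
$$J(\omega,z)=\max\{\langle z,y\rangle:\operatorname{dist}(y,\omega)\le n/4\}.$$
Fix $z$ with $q\le\beta$. We claim that flipping one coordinate of $\omega$ changes $J$ by at most $2\beta$. If the old maximizer becomes infeasible, it differs from the new $\omega$ in exactly $n/4+1$ places. One of these has $|z_j|\le\beta$, and flipping it restores feasibility at cost at most $2\beta$. The claim follows by symmetry.

For uniform $\omega$, the Efron–Stein inequality gives $\operatorname{Var}J(\omega,z)\le n\beta^2$. Hence $\mathbb E_\omega(J(\omega,z)-J(-\omega,z))^2\le4n\beta^2$. Apply Chebyshev's inequality, add $\mathbb P(q>\beta)$, and average over $\omega$. This yields a fixed $\omega^0$ with
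$$\mathbb P\big(|J(\omega^0,z)-J(-\omega^0,z)|>8\beta\sqrt n\big)\le1/8.\tag{17}$$

**Second adversary.** Let $b=(\omega^0,0)$, the midpoint of the two actions $(\omega^0,\pm\omega^0)$. For $T/2<t\le3T/4$, put $v_t=-M(\omega^0,0)/\sqrt T$, with a constant $M$ chosen below. These rounds contribute nonnegative terms in Lemma 10.

For $t>3T/4$, put $v_t=\frac14(Y_{t+1}-Y_t)(0,\omega^0)$. Here $Y$ is a simple random walk on $\{-k,\dots,k\}$, started at $0$ and reflected at the endpoints, and
$$k=\lceil65\beta\sqrt{T/n}\,\rceil .$$
For large $T$ we have $k^2\le T/8$. The drift of $Y_t^2$ is $1$ in the interior and $1-2k$ at the endpoints. The expected number of rounds with $|Y_t|=k$ therefore lies between $T/(16k)$ and $T/(8k)$. In the other rounds of this phase, $\bar v_t=0$. So the sequence is admissible.

Suppose $Y_t=k$; the case $Y_t=-k$ is symmetric. Then
$$\bar v_t=-\tfrac14(0,\omega^0),\qquad\eta_tV_t=(-M'\omega^0,\theta\omega^0),$$
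where $M'\ge M/8$, $\theta=O(1)$ and $\theta n>8\beta\sqrt n$.

Compare an action having $\omega\ne\omega^0$ with the action $(\omega^0,\omega^0)$. It loses at least $2M'$ from the first block of $\eta_tV_t$, and gains at most $2\|(z',z)\|_1+2\theta n$ from everything else. We can thus choose $M$, independently of $T$, so that the leader has $\omega=\omega^0$ with probability at least $7/8$.

Given $\omega=\omega^0$, the leader maximizes $\langle z-\theta\omega^0,y\rangle$. Over the cluster $\langle\omega^0,y\rangle\ge n/2$, this maximum is at most $J(\omega^0,z)-\theta n/2$. Over the opposite cluster, it is at least $J(-\omega^0,z)+\theta n/2$. By (17), the leader therefore has $\langle\omega^0,y\rangle\le-n/2$ with probability at least $3/4$. Consequently,
$$\langle\bar v_t,\phi(\eta_tV_t)-b\rangle\ge\frac34\cdot\frac n8-\frac14\cdot\frac n4=\frac n{32}.$$
For large $T$, Lemma 10 now gives
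$$\max_{a^*}\mathcal R(T)\gtrsim nT/k\gtrsim n^{3/2}\sqrt T/\beta.\tag{18}$$

The larger of the bounds (16) and (18) is at least their geometric mean, which is of order $n^{5/4}\sqrt T$. ∎

## 8 Conclusion

FTPL with a fixed perturbation distribution has a BOBW guarantee on every combinatorial action set, and the best possible exponent of $m$ in its adversarial regret is $3/4$. On matroids, its stochastic regret needs no additive term polynomial in $m$.

Several questions remain. Theorem 3 treats $d=2m$ and does not cover perturbations that adapt to the data. The stochastic bound for arbitrary action sets exceeds that of FTRL by a factor $\sqrt{H\log(ed)}$, and we do not know whether this is necessary. Theorem 2 assumes a unique optimal action, and it does not cover the Pareto law, which violates Lemma 4(3).

## Appendix A. Technical Lemmas

*Proof of Lemma 4.* For $\mathcal F_2$, continuity and items 1 and 4 are immediate. For $x>0$,
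$$f=\frac2xF\log\frac1F=2F\log^{3/2}\frac1F .$$
This gives item 3. It also gives item 2, since $\log(1/F)\ge4(1-F^{1/4})$.

For $\mathcal G$, we have $f=4\psi'\iota(F)$. The derivative $\psi'$ is continuous and at least $2/(x\vee1)$, which gives item 2. Also $F(1)=1/16$.

- For $x\ge1$, we have $F=(1+x^{-2})^{-4}$. Hence $\bar F\asymp x^{-2}$ and $f=8F/(x(1+x^2))$.
- For $x\le1$, we have $F\le e^{4-4(2-x)^2}$ and $f\le8(2-x)F$. Hence $f$ is bounded and $(2-x)^2\le\log(e^2/F)$.

Items 1, 3 and 4 follow. ∎

The last lemma is a special case of the subadditivity inequality of Latała and Oleszkiewicz (2000). We include a direct proof.

**Lemma 11.** *Let a random subset of $[k]$ omit each $j$ independently with probability $q_j$. Let $g$ be the probability that it belongs to a given family that is closed under taking subsets. Then $\iota(g)\le\sum_j\iota(q_j)\,\partial g/\partial q_j$.*

*Proof.* We use induction on $k$. For $k=0$, we have $g\in\{0,1\}$ and $\iota(g)=0$.

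For $k\ge1$, put $q=q_k$. Conditioning on whether $k$ is omitted, write $g=q(u+\delta)+(1-q)u$, where $\delta=\partial g/\partial q_k\in[0,1]$. Then
$$\iota(g)-q\,\iota(u+\delta)-(1-q)\iota(u)=q(u+\delta)^{5/4}+(1-q)u^{5/4}-(u+q\delta)^{5/4}.$$
The right side is nonincreasing in $u\ge0$, because $u^{1/4}$ is concave. It is therefore at most its value at $u=0$, which is $\iota(q)\delta^{5/4}\le\iota(q)\delta$. Applying the induction hypothesis to the conditional probabilities $u+\delta$ and $u$ completes the proof. ∎

## References

- *Anisotropic Gaussian Follow-the-Perturbed-Leader for structured online learning.* arXiv:2612.49037.
- J.-Y. Audibert, S. Bubeck and G. Lugosi (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*.
- R. A. Brualdi (1969). Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*.
- S. Bubeck and A. Slivkins (2012). The best of both worlds: Stochastic and adversarial bandits. *COLT*.
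- B. Chen and J. Honda (2026). A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104.
- B. Chen, J. Lee, C. Kim and J. Honda (2026). A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv:2603.11764.
- A. Cohen and T. Hazan (2015). Following the perturbed leader for online structured learning. *ICML*.
- J. Duchi, P. Bartlett and M. Wainwright (2012). Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*.
- J. Honda, S. Ito and T. Tsuchiya (2023). Follow-the-Perturbed-Leader achieves best-of-both-worlds for bandit problems. *ALT*.
- S. Ito (2021). Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. *NeurIPS*.
- B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson (2014). Matroid bandits: Fast combinatorial optimization with learning. *UAI*.
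- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- R. Latała and K. Oleszkiewicz (2000). Between Sobolev and Poincaré. *Geometric Aspects of Functional Analysis*.
- J. Lee, J. Honda, S. Ito and M. Oh (2024). Follow-the-Perturbed-Leader with Fréchet-type tail distributions: Optimality in adversarial bandits and best-of-both-worlds. *COLT*.
- J. Lee, J. Honda, S. Ito and M. Oh (2025). Revisiting Follow-the-Perturbed-Leader with unbounded perturbations in bandit problems. arXiv:2508.18604.
- J. Mourtada and S. Gaïffas (2019). On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*.
- G. Neu and G. Bartók (2016). Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *JMLR*.
- C.-Y. Wei (2026). Follow the Perturbed Leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.
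- J. Zhan, Y. Xin, C. Sun and Z. Zhang (2025). Follow-the-Perturbed-Leader approaches best-of-both-worlds for the $m$-set semi-bandit problems. arXiv:2504.07307.
- J. Zimmert, H. Luo and C.-Y. Wei (2019). Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*.
- J. Zimmert and Y. Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.
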